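# The Approximation Threshold for Reversing the Classification of Monotone Forests with a Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

Classification reversal asks for a smallest set of binary features whose modification changes the decision of a weighted rule ensemble. Bonates and Morais Neto proved its decision version NP-complete. We determine exactly how well it can be approximated on monotone forests, when the benchmark is the smallest set that reverses the vote with a fixed margin $\gamma$. For forests in which each tree defends the current class with at most $d$ rules, we give an explicit threshold $\rho_d(\gamma)$. Every fixed ratio $\lambda\ge1$ above it is achieved in polynomial time, and every fixed ratio below it is NP-hard, even with unit weights. The case $d=1$ is essentially Feige's theorem on coverage. For $d\ge2$ the threshold is asymptotic to $\frac1d\big(\frac{d-1}{\gamma}\big)^{1-1/d}$ as $\gamma\to0$. Unless NP has quasi-polynomial algorithms, it remains optimal up to a factor $1\pm\varepsilon$ for margins as small as $2^{-(\log N)^{1-\delta}}$, where $N$ is the input length.

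## 1 Introduction

Let $\mathbf x\in\{0,1\}^n$ be an observation with features $X_1,\dots,X_n$. A *rule* is a conjunction of tests $(X_i=0)$ or $(X_i=1)$, together with a class, $-1$ or $+1$. It is *active* on the observations that pass all its tests. A *weighted rule ensemble* $F$ classifies $\mathbf x$ by the sign of $\Delta(\mathbf x)$, the weight of the active positive rules minus that of the active negative rules.

Write $\mathbf x^S$ for $\mathbf x$ with the features in $S$ switched. By symmetry we assume $F(\mathbf x)=-1$, and we call $S$ a *reversal* if $\Delta(\mathbf x^S)\ge0$. Bonates and Morais Neto proved that RULE ENSEMBLE CLASSIFICATION REVERSAL (RECR), which asks for a reversal of size at most $k$, is NP-complete.

A *forest* consists of decision trees $T_1,\dots,T_m$ with non-negative rational weights $w_1,\dots,w_m$, normalized to sum to 1. Its rules are the root-to-leaf paths, each carrying the weight of its tree. Let $V(S)$ be the weight of the trees that vote $+1$ on $\mathbf x^S$, so that $\Delta(\mathbf x^S)=2V(S)-1$. For a *margin* $\gamma\in(0,1]$, we call $S$ a *$\gamma$-reversal* if
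$$V(S)\ge\beta:=\frac{1+\gamma}{2}.$$
Let $\mathrm{opt}$ and $\mathrm{opt}_\gamma$ be the least sizes of a reversal and of a $\gamma$-reversal, or $\infty$ if there is none. An algorithm has *ratio $\lambda$ at margin $\gamma$* if it returns a reversal of size at most $\lambda\,\mathrm{opt}_\gamma$ whenever $\mathrm{opt}_\gamma$ is finite.

A tree has *order at most $d$* if there are at most $d$ sets of features such that it votes $+1$ on $\mathbf x^S$ exactly when $S$ meets all of them. Equivalently, it votes $-1$ as long as one of at most $d$ rules, all active on $\mathbf x$, stays active. The order of a forest is the largest order of its trees. Monotone trees have finite order (Section 2), and the hard instances of Bonates and Morais Neto have order one.

For fixed $d$, define
$$g_\lambda(y)=(1-e^{-\lambda y})^d,\qquad G_\lambda(\beta)=\min\{\mathbb E\,g_\lambda(Y):\ 0\le Y\le1,\ \mathbb EY=\beta\},\tag{1}$$
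where $Y$ ranges over random variables. Thus $G_\lambda$ is the lower convex envelope of $g_\lambda$ on $[0,1]$. Let $\rho_d(\gamma)$ be the unique $\lambda$ with $G_\lambda(\beta)=1/2$.

Our main result (Theorems 4.4 and 5.1) is that **for all fixed $d\ge1$ and $\gamma\in(0,1]$, the approximation threshold at margin $\gamma$ on forests of order at most $d$ is exactly $\max\{1,\rho_d(\gamma)\}$, unless P = NP.** The hardness half strengthens the NP-completeness theorem on both sides. In its 'yes' instances, $k$ changes win by margin $\gamma$. In its 'no' instances, $\lambda k$ changes do not even produce a tie, and $\lambda$ can be any constant below $\rho_d(\gamma)$.

Section 2 discusses monotonicity and evaluates the threshold, and Section 3 reviews earlier work. Section 4 proves hardness, and Section 5 gives the matching algorithm. Section 6 treats vanishing margins and arbitrary ensembles. Section 7 lists what remains open.

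## 2 Classification Reversal with a Margin

The margin already appears in the optimization model of Bonates and Morais Neto, as a confidence level required of the new classification. We measure it against the total weight of the trees, whereas they divide by the total weight of the rules. Their normalization is used in Section 6.2.

Some restriction on the trees is needed. By the PCP theorem, it is NP-hard to tell whether some observation wins all the votes of an arbitrary forest or none wins half of them.

Call a tree *monotone at $\mathbf x$* if a vote $+1$ on $\mathbf x^S$ implies a vote $+1$ on $\mathbf x^{S'}$ for all $S'\supseteq S$. Trees of finite order have this property. Forests whose trees are non-decreasing in every feature also reduce to this case: features equal to 1 are never worth switching and can be fixed.

The *guard* of a reachable negative leaf is the set of features that its path requires to keep their values in $\mathbf x$.

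**Lemma 2.1** *A tree that is monotone at $\mathbf x$ votes $+1$ on $\mathbf x^S$ if and only if $S$ meets all its guards.*

**Proof** If $\mathbf x^S$ reaches a negative leaf, then $S$ misses the guard of that leaf. Conversely, switching all features outside a guard leads to its leaf. By monotonicity, every $S$ that misses the guard gets the vote $-1$. ∎

The order is therefore at most the number of negative leaves, although it can be much smaller.

The minimum in (1) is attained, by compactness. It follows that $G_\lambda(\beta)$ is continuous and strictly increasing in $\lambda$. It tends to $0$ as $\lambda\to0$. It tends to $\beta>1/2$ as $\lambda\to\infty$, because $\max_y(y-g_\lambda(y))\to0$. Hence $\rho_d(\gamma)$ is well defined. When $d=1$ the function $g_\lambda$ is concave, and when $\gamma=1$ we must have $Y=1$. These two cases give
$$\rho_1(\gamma)=\ln(1+1/\gamma),\qquad \rho_d(1)=-\ln(1-2^{-1/d}).$$

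For $d\ge2$, put $\kappa_d=(d-1)^{1-1/d}/d$ and
$$\omega(\lambda)=\max_{y\ge0}\big(y-(\lambda y)^d\big)=(\kappa_d/\lambda)^{d/(d-1)}.$$
The maximum is attained at $y^*=\frac d{d-1}\,\omega(\lambda)$.

**Proposition 2.2** *Fix $d\ge2$. As $\lambda\to\infty$, uniformly in $\beta\in[1/2,1]$,*
$$\beta-G_\lambda(\beta)=(1-\beta+o(1))\,\omega(\lambda).\tag{2}$$
*Consequently, $\rho_d(\gamma)=(1+o(1))\,\kappa_d\,\gamma^{-(1-1/d)}$ as $\gamma\to0$.*

**Proof** The left side of (2) is the maximum of $\mathbb E[Y-g_\lambda(Y)]$ subject to $\mathbb EY=\beta$. For the lower bound, let $Y$ take the values $y^*$ and $1$. Then $\Pr[Y=y^*]\ge1-\beta$, and $g_\lambda(y^*)\le(\lambda y^*)^d$.

For the upper bound, it suffices to show that $y-g_\lambda(y)\le(1-y+o(1))\,\omega(\lambda)$ uniformly on $[0,1]$. If $y\ge\lambda^{-1/2}$, the left side is at most $de^{-\sqrt\lambda}=o(\omega(\lambda))$. If $g_\lambda(y)<y<\lambda^{-1/2}$, then $\lambda y=o(1)$, so $g_\lambda(y)\ge((1-o(1))\lambda y)^d$. The left side is then at most $(1+o(1))\,\omega(\lambda)$, while $y=o(1)$. The remaining case, $g_\lambda(y)\ge y$, is immediate.

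Finally, $\rho_d(\gamma)\ge\rho_1(\gamma)\to\infty$, so (2) gives $\omega(\rho_d(\gamma))=(1+o(1))\gamma$. ∎

For example, $\rho_2(\gamma)\sim1/(2\sqrt\gamma)$. A second rule per tree changes the dependence on the margin from logarithmic to polynomial.

## 3 Review of Previous Work

NP-hardness of changing the prediction of a tree ensemble was also shown in (Kantchelian, Tygar, and Joseph 2016). Hardness for trees of constant size and parameterized lower bounds appear in (Ordyniak et al. 2024; Bassan et al. 2025). Inapproximability results for unrestricted models appear in (Artelt, Olsen, and Tierney 2026; Bassan, Huang, and Katz 2026). The argument in the last paper rests on the hardness of deciding whether any reversal exists. For monotone forests that question is settled by switching all features, and an inclusion-minimal reversal is also easy to find (Marques-Silva et al. 2021).

The closest earlier result is (Feige 1998). For $d=1$, maximizing $V(S)$ is maximum coverage, and our threshold is essentially Feige's bound in bicriteria form. Tight extensions to *concave* coverage objectives are given in (Barman, Fawzi, and Fermé 2020).

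For $d\ge2$ the objective is not submodular, and it contains that of DENSEST $k$-SUBGRAPH. Strong lower bounds for that problem and its relatives have used assumptions beyond P ≠ NP (Khot 2006; Raghavendra and Steurer 2010; Manurangsi 2017; Ghoshal and Lee 2022). Manurangsi's almost polynomial bound assumes the Exponential Time Hypothesis, whose refutation was announced in 2026 (see MIT Hardness Group et al. 2026). A recent preprint derives a constant-factor gap from a weighted cut problem (arXiv:2612.14509). Algorithms for the related partial set multi-cover problem are studied in (Shi et al. 2018). We know of no earlier exact threshold for any $d\ge2$.

Several of our ingredients are borrowed:

- The gadget of Section 4 extends Feige's partition systems.
- Diluting a game with blank questions comes from (Feige and Kilian 2000).
- Using expansion to keep a solution from concentrating on part of an instance follows (Khot 2006; Raghavendra and Steurer 2010).
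- The algorithm is randomized rounding (Raghavan and Thompson 1987).
- The polynomial encoding in Section 6 is standard in PCP constructions (see Ben-Sasson and Sudan 2008).

Our contribution is a reduction that makes the $d$ rules of a tree behave independently against every small set $S$. This forces the non-concave curve (1), which rounding attains.

## 4 Complexity of Reversing the Classification of a Monotone Forest

We consider the following promise problem, for constants $d$, $\gamma$ and $\lambda\ge1$.

GAP-RECR$(d,\gamma,\lambda)$
INPUT: A forest of order at most $d$, an observation $\mathbf x$, and an integer $k$, such that either $\mathrm{opt}_\gamma\le k$ or $\mathrm{opt}>\lambda k$.
QUESTION: Is $\mathrm{opt}_\gamma\le k$?

The reduction starts from a *projection game*. This is a biregular bipartite multigraph with sides $U$ and $W$, label sets $A$ and $B$, and a partial map $\pi_e:A\to B$ for each edge $e$. A labeling $a:U\to A$, $b:W\to B$ satisfies $e=(u,v)$ if $\pi_e(a(u))=b(v)$. The *value* of the game is the largest fraction of edges satisfied by a labeling.

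For $\varphi:U\to\mathbb R$, let $M\varphi(v)$ be the average of $\varphi(u)$ over the edges $(u,v)$ at $v$. The game is *$\eta$-mixing* if $\|M\varphi\|_2\le\eta\|\varphi\|_2$ whenever $\mathbb E\varphi=0$. Norms and expectations refer to uniform distributions.

We first extend the tree construction of Bonates and Morais Neto from one rule to several.

**Definition 4.1 (Extended Decision Tree of Several Rules)** *Given sets of features $C_1,\dots,C_d$, the tree $T(C_1,\dots,C_d)$ tests the features of $C_1$ one at a time. If none is switched, it votes $-1$. At the first switched feature it continues as $T(C_2,\dots,C_d)$. When no sets remain, it votes $+1$. Tests already decided on a path are omitted.*

This tree has order at most $d$ and at most $\prod_i(|C_i|+1)$ leaves.

**Lemma 4.2** *For every $\eta>0$ there are fixed label sets $A,B$ for which it is NP-hard to distinguish $\eta$-mixing games of value 1 from $\eta$-mixing games of value at most $\eta$.*

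**Proof** We use two published results.

- There is $\varepsilon_0>0$ such that it is NP-hard to distinguish value 1 from value at most $1-\varepsilon_0$ for biregular games with $|A|=7$ and $|B|=2$. These are the clause–variable games of MAX 3SAT-5 (Feige 1998).
- If a game has value at most $1-\varepsilon$, its $t$-fold product has value at most $2^{-ct}$, where $c>0$ depends only on $\varepsilon$, $|A|$ and $|B|$ (Raz 1998).

Take a game as in the first result, and an integer $K\ge\eta^{-2}$. Replace $W$ by $W\times[K]$. For each pair of old edges $e=(u,v)$, $e'=(u',v')$ and each $j\in[K]$, create one new edge. If $j=1$, it joins $u$ to $(v,1)$ and has map $\pi_e$. Otherwise it joins $u$ to $(v',j)$ and sends every label to one fixed element of $B$.

The new game is biregular, and its value is either 1 or at most $1-\varepsilon_0/K$. If $\mathbb E\varphi=0$, then $M\varphi$ vanishes outside $W\times\{1\}$, so $\|M\varphi\|_2^2\le\|\varphi\|_2^2/K$. Hence the game is $\eta$-mixing.

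Now take the $t$-fold product, for a constant $t$ that brings the second value below $\eta$. The singular values of $M^{\otimes t}$ are products of those of $M$, so the product is still $\eta$-mixing. ∎

**Lemma 4.3** *Consider a game of value at most $\eta$, and lists $L_u\subseteq A$ with $\mathbb E_u|L_u|\le\lambda$. Choose $v\in W$ uniformly, and then $r$ independent uniform edges $e_i=(u_i,v)$. The sets $\pi_{e_i}(L_{u_i})$ are pairwise disjoint except with probability at most $(r\lambda+r^2)\eta^{1/3}$.*

**Proof** Let $\ell=\eta^{-1/3}$. By Markov's inequality, some $|L_{u_i}|$ exceeds $\ell$ with probability at most $r\lambda/\ell$.

Let $p$ be the probability that $L_{u_1}$ and $L_{u_2}$ both have size at most $\ell$ and their images intersect. Label each $u$ by a random element of $L_u$. Label each $v$ by choosing a random edge $e'=(u',v)$ and applying $\pi_{e'}$ to a fresh random element of $L_{u'}$. Use arbitrary labels where this is undefined. In expectation, this labeling satisfies a fraction at least $p/\ell^2$ of the edges, so $p\le\ell^2\eta=\eta^{1/3}$. A union bound over the pairs completes the proof. ∎

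**Theorem 4.4** *Fix $d\ge1$, $\gamma\in(0,1]$ and $1\le\lambda<\rho_d(\gamma)$. Then GAP-RECR$(d,\gamma,\lambda)$ is NP-hard, even if the trees have equal weights and bounded depth and all vote $-1$ on $\mathbf x$.*

**Proof** First, we choose the constants. Since $G_\lambda(\beta)<1/2$, there is a random variable $Y\in[0,1]$ with $\mathbb EY\ge\beta$ and $\mathbb Eg_\lambda(Y)<1/2$. We may assume that it takes finitely many rational values, with rational probabilities. To arrange this, round its values up and its probabilities down, finely enough, and move the leftover mass to 1.

As $(1-y/h)^{h\lambda}\to e^{-\lambda y}$ when $h\to\infty$, we can choose an integer $h\ge2$ and then $\eta>0$ such that
$$\mathbb E\big(1-(1-Y/h)^{h\lambda}\big)^d+dh\,\eta+(dh\lambda+d^2h^2)\,\eta^{1/3}<\tfrac12.\tag{3}$$
Take a game from Lemma 4.2 with this $\eta$.

Second, we build the forest. The features are the pairs $(u,a)\in U\times A$. Let $\mathbf x$ be the zero vector and $k=|U|$. A random tree is generated as follows.

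1. Draw $Y$ and a uniform $v\in W$.
2. Draw independent uniform edges $e_{ij}=(u_{ij},v)$, for $i\in[d]$ and $j\in[h]$.
3. Independently for each $b\in B$, declare $b$ *live* with probability $Y$, and draw a uniform vector $J(b)\in[h]^d$.
4. Output $T(C_1,\dots,C_d)$, where
$$C_i=\{(u_{ij},a):\ j\in[h],\ \ b=\pi_{e_{ij}}(a)\text{ is defined and live},\ \ J_i(b)=j\}.$$

Since $d$, $h$, $B$ and the distribution of $Y$ are fixed, this experiment has a uniform sample space of polynomial size. The forest contains one tree for each sample point. Every tree has depth at most $dh|A|$ and votes $-1$ on $\mathbf x$. Moreover, $V(S)$ is the probability that $S$ meets all of $C_1,\dots,C_d$.

Suppose that a labeling $(a,b)$ satisfies all edges. Let $S=\{(u,a(u)):u\in U\}$, which has size $k$. Every $e_{ij}$ maps $a(u_{ij})$ to $b(v)$. If $b(v)$ is live, then for each $i$ the index $j=J_i(b(v))$ gives an element $(u_{ij},a(u_{ij}))$ of $S\cap C_i$. Hence $V(S)\ge\mathbb EY\ge\beta$, and $\mathrm{opt}_\gamma\le k$.

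Suppose now that the value is at most $\eta$, and let $|S|\le\lambda k$. Put $L_u=\{a:(u,a)\in S\}$ and $B_{ij}=\pi_{e_{ij}}(L_{u_{ij}})$. The set $S$ meets $C_i$ exactly when, for some $j$, the set $B_{ij}$ contains a live label $b$ with $J_i(b)=j$.

Condition on $Y=y$, and define $\varphi(u)=(1-y/h)^{|L_u|}$. If the chosen edges make the sets $B_{ij}$ pairwise disjoint, then the probability, over step 3, that $S$ meets every $C_i$ is
$$\prod_{i=1}^d\Big(1-\prod_{j=1}^h(1-y/h)^{|B_{ij}|}\Big)\ \le\ \prod_{i=1}^d\Big(1-\prod_{j=1}^h\varphi(u_{ij})\Big).\tag{4}$$
The right side is non-negative for every choice of edges, and the edges are independent given $v$. Its expectation is therefore $\mathbb E_v\,\psi(M\varphi(v))$, where $\psi(z)=(1-z^h)^d$.

The function $\psi$ is decreasing and $dh$-Lipschitz on $[0,1]$. Mixing gives $\mathbb E_v|M\varphi(v)-\mathbb E\varphi|\le\eta$. Since $\mathbb E_u|L_u|\le\lambda$, Jensen's inequality gives $\mathbb E\varphi\ge(1-y/h)^\lambda$. Thus
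$$\mathbb E_v\,\psi(M\varphi(v))\le\big(1-(1-y/h)^{h\lambda}\big)^d+dh\,\eta.$$
By Lemma 4.3 with $r=dh$, disjointness fails with probability at most $(dh\lambda+d^2h^2)\eta^{1/3}$. Averaging over $Y$ and applying (3) gives $V(S)<1/2$. Hence $\mathrm{opt}>\lambda k$. ∎

An algorithm with ratio $\lambda$ at margin $\gamma$ would solve the gap problem. Also, $\rho_2(\gamma)\to\infty$ as $\gamma\to0$. So the optimization version of RECR, with no margin requirement, is NP-hard to approximate within any constant on forests of order two.

## 5 An Optimization Model That Attains the Threshold

We use a linear program with a variable $z_i$ for each feature and a variable $y_j$ for each tree:
$$
\begin{aligned}
(\mathrm{LP}_k)\qquad\text{maximize }&\ \textstyle\sum_j w_jy_j\\
\text{subject to }&\ \textstyle\sum_i z_i\le k,\\
&\ \textstyle y_j\le\sum_{i\in C}z_i\quad\text{for every guard $C$ of $T_j$},\\
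&\ 0\le y_j,\,z_i\le1.
\end{aligned}
$$
By Lemma 2.1, a $\gamma$-reversal of size at most $k$ gives a solution of value at least $\beta$.

**Theorem 5.1** *Fix $d\ge1$, $\gamma\in(0,1]$ and $\lambda\ge1$ with $\lambda>\rho_d(\gamma)$. There is a deterministic polynomial-time algorithm with ratio $\lambda$ at margin $\gamma$ on forests of order at most $d$.*

**Proof** Fix a rational $\mu$ with $\rho_d(\gamma)<\mu<\lambda$, and let $\zeta=G_\mu(\beta)-1/2>0$. The algorithm tries each $k\in[n]$ and returns the smallest reversal that it finds. We analyze the trial $k=\mathrm{opt}_\gamma$.

If $k\le k_0:=\mu/((\lambda-\mu)^2\zeta)$, which is a constant, enumerate all sets of size at most $k$. Otherwise, solve $(\mathrm{LP}_k)$. Consider the random set $S$ that contains each $i$ independently with probability $\min\{1,\mu z_i\}$.

Let $C$ be one of the at most $d$ sets that describe $T_j$. The complement of $C$ receives the vote $-1$, so $C$ contains a guard, and $\sum_{i\in C}z_i\ge y_j$. Hence $S$ meets $C$ with probability at least $1-e^{-\mu y_j}$. Increasing events are positively correlated under a product distribution (Harris 1960), so $T_j$ votes $+1$ with probability at least $g_\mu(y_j)$. Since $g_\mu$ is increasing and $\sum_jw_jy_j\ge\beta$,
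$$\mathbb E\,V(S)\ge\sum_jw_j\,g_\mu(y_j)\ge G_\mu(\beta)=\tfrac12+\zeta.$$
The mean and variance of $|S|$ are at most $\mu k$. Chebyshev's inequality and $k>k_0$ give $\Pr[|S|>\lambda k]<\zeta$. Therefore
$$\Phi(S)=V(S)-\mathbf 1[\,|S|>\lambda k\,]$$
has expectation greater than $1/2$.

Conditional expectations of $\Phi$ can be computed exactly in polynomial time. The first term is a sum over leaves, and the second is computed by dynamic programming on $|S|$. Fixing the features one at a time, we obtain $S$ with $\Phi(S)>1/2$. This forces $|S|\le\lambda k$ and $V(S)>1/2$. ∎

## 6 Variants of the Basic Problem

### 6.1 Vanishing margins

The threshold persists when the margin shrinks with the input length $N$. Logarithms written $\log$ are binary.

**Theorem 6.1** *Fix $d\ge2$ and $\varepsilon,\delta\in(0,1)$, and consider forests of order at most $d$.*

*(a) There are $\gamma_0>0$ and a deterministic polynomial-time algorithm that, given any rational $\gamma\le\gamma_0$, has ratio $(1+\varepsilon)\rho_d(\gamma)$ at margin $\gamma$.*

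*(b) Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}\,n})$, no polynomial-time algorithm has ratio $(1-\varepsilon)\rho_d(\gamma)$ at margin $\gamma=2^{-\lceil(\log N)^{1-\delta}\rceil}$, even with equal weights.*

Part (b) needs games that mix much better for their size than those of Lemma 4.2. We build them from the following result.

**Line–point test** (Harsha et al. 2024, Theorem 1.5). *There is $\tau\in(0,1]$ with the following property. Let $f:\mathbb F_q^s\to\mathbb F_q$, and assign to each line a polynomial of degree at most $D$ on that line. Suppose that, at a uniform point, $f$ agrees with the polynomial of a uniform line through that point with probability at least $p$, where $p>p_0>(D/q)^\tau$. Then $f$ agrees with some polynomial of degree at most $D$ on at least a fraction $p-p_0$ of the points.*

**Lemma 6.2** *Given a graph on $\{0,1\}^\nu$ and $\eta\le2^{-\nu}$, one can construct an $\eta$-mixing game in time $\eta^{-O(\nu^9)}$. Its value is 1 if the graph is 3-colorable, and at most $\eta$ otherwise.*

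**Proof** Let $D=8\nu+1$. Choose a prime $q=\eta^{-O(1)}$ such that $2/q\le\eta^2$ and $p:=20\sqrt\theta\le\eta$, where $\theta=(D/q)^\tau\ge D/q$. Write $\mathbb F=\mathbb F_q$.

*Encoding.* Let $\xi_1,\xi_2,\xi_3$ be vectors of $\nu$ variables, and let $E(\xi_1,\xi_2)$ be the multilinear extension of the adjacency relation. For $i\in[2\nu]$, let $Z_i=c^2-c$, where $c$ is the $i$-th coordinate of $(\xi_1,\xi_2)$. Consider the following identities in polynomials $P_0,\dots,P_{4\nu+1}$ of $(\xi_1,\xi_2)$:
$$
\begin{aligned}
P_0(\xi_1,\xi_2)&=P_1(\xi_3,\xi_1),\\
P_0^3-P_0&=\textstyle\sum_i Z_iP_{1+i},\\
E\cdot(P_0^2+P_0P_1+P_1^2-1)&=\textstyle\sum_i Z_iP_{1+2\nu+i}.
\end{aligned}\tag{5}
$$
The first says that $P_0=\chi(\xi_1)$ and $P_1=\chi(\xi_2)$ for one polynomial $\chi$. The other two then imply that $\chi$ properly colors $\{0,1\}^\nu$ with $\{-1,0,1\}$. Conversely, the multilinear extension of a proper coloring gives a solution of degree at most $4\nu$, by division by the $Z_i$.

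*The game.* Let $U$ consist of the $\nu\times4$ matrices over $\mathbb F$. Let $W=\mathbb F^{2\nu}$ and $B=\mathbb F^{4\nu+2}$. A label in $A$ is a tuple $(\tilde P_0,\dots,\tilde P_{4\nu+1})$ of polynomials of degree at most $4\nu$ in $(\alpha_1,\alpha_2)\in\mathbb F^4\times\mathbb F^4$. It is *valid at $u$* if it satisfies (5) in the variables $\alpha_1,\alpha_2,\alpha_3$, with $E$ and the $Z_i$ evaluated at $(u\alpha_1,u\alpha_2)$.

For each $u$ and each linearly independent pair $(\alpha_1,\alpha_2)$, an edge joins $u$ to $(u\alpha_1,u\alpha_2)$. Its map evaluates valid labels at $(\alpha_1,\alpha_2)$ and is undefined on the others. The game is biregular and is built in time $q^{O(\nu^9)}$. If the graph is 3-colorable, restricting a solution of (5) satisfies all edges.

*Mixing.* Take a uniform $u$ and two independent edges at $u$. With probability at least $1-2/q$, their four vectors form a basis of $\mathbb F^4$, and then their ends in $W$ are independent and uniform. For any other choice of the vectors, each end is still uniform. By Cauchy–Schwarz, $\|M^*\varphi\|_2^2\le(2/q)\|\varphi\|_2^2$ for every $\varphi:W\to\mathbb R$ of mean zero. So the game is $\eta$-mixing.

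*Soundness.* Suppose a labeling satisfies at least a fraction $p$ of the edges. From the label of $u$, form $\Psi_u(\alpha_1,\alpha_2,t)=\sum_jt^j\tilde P_j(\alpha_1,\alpha_2)$, which has degree at most $D$. Call $v$ *good* if at least a fraction $p/2$ of its edges are satisfied. Define
$$f(v,t)=\begin{cases}\sum_jt^j\,b(v)_j&\text{if $v$ is good,}\\ t^{D+1}&\text{otherwise.}\end{cases}$$
With probability at least $p/2$, a random edge is satisfied and has a good end. In that case $f(u\alpha_1,u\alpha_2,t)=\Psi_u(\alpha_1,\alpha_2,t)$ for all $t$.

Choose uniformly $u$, a basis $\alpha_1,\dots,\alpha_4$, and $t,t'\in\mathbb F$. The point $(u\alpha_1,u\alpha_2,t)$ and the direction $(u\alpha_3,u\alpha_4,t')$ are independent and uniform. Discard the zero direction, which has probability at most $1/q$. The resulting line carries the polynomial
$$c\mapsto\Psi_u(\alpha_1+c\alpha_3,\ \alpha_2+c\alpha_4,\ t+ct').$$
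Shifting $(\alpha_1,\alpha_2,t)$ by a multiple of $(\alpha_3,\alpha_4,t')$ preserves the distribution, the line and the function on it. Hence, given the line and its polynomial, the point is uniform on the line. By averaging, we can fix one polynomial per line so that $f$ passes the test with probability at least $p/2-1/q$.

Apply the line–point test with $p_0=2\theta$, obtaining a polynomial $Q$ of degree at most $D$. It agrees with $t^{D+1}$ on at most a fraction $(D+1)/q\le2\theta$ of the points. So the points $(v,t)$ with $v$ good and $Q=f$ have density at least $p/2-5\theta\ge p/4$. Therefore, with probability at least $p^2/8=50\theta$ over an edge and $t$, the edge is satisfied and
$$Q(u\alpha_1,u\alpha_2,t)=\Psi_u(\alpha_1,\alpha_2,t).$$

Fix $u$. If these two polynomials differ, the Schwartz–Zippel lemma bounds their agreement on independent pairs by $2D/q\le2\theta$. Hence, for at least a fraction $48\theta$ of all $u$, the label is valid and the polynomials coincide.

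Write $Q=\sum_jt^jQ_j$. For each such $u$, the polynomials $Q_0,\dots,Q_{4\nu+1}$ satisfy (5) at the first three columns of $u$. The identities have degree at most $3D$, and $48\theta>3D/q$, so they hold identically. Thus the graph is 3-colorable. ∎

**Proof of Theorem 6.1** By Proposition 2.2, after adjusting $\varepsilon$ we may replace $\rho_d(\gamma)$ by $\bar\rho=\kappa_d\gamma^{-(1-1/d)}$, which satisfies $\omega(\bar\rho)=\gamma$. Implied constants depend on $d$ and $\varepsilon$.

(a) Run the algorithm of Theorem 5.1 without the enumeration step, using rationals $\mu\in[1+\varepsilon/4,\,1+\varepsilon/2]\,\bar\rho$ and $\lambda\in[1+3\varepsilon/4,\,1+\varepsilon]\,\bar\rho$. Equation (2) gives $\zeta=\Omega(\gamma)$. For every $k\ge1$, Chernoff's bound gives
$$\Pr[|S|>\lambda k]\le e^{-\Omega(\mu)}\le e^{-\Omega(\gamma^{-1/2})},$$
which is less than $\zeta$ for small $\gamma$. The rest of the proof is unchanged.

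(b) Take a graph, padded to $2^\nu$ vertices with $\nu$ large. Put $N=2^{\nu^c}$, for an integer $c$ with $c\delta>9$ and $c(1-\delta)\ge1$. This determines $\gamma$. Apply Lemma 6.2 with $\eta=\gamma^9$.

Let $\lambda=(1-\varepsilon)\bar\rho\le1/\gamma$. Then $\omega(\lambda)\ge(1+\varepsilon)\gamma$, and its maximizer satisfies $y^*=O(\gamma)$. Choose a prime $R$ between $\max\{|B|,\gamma^{-2}\}$ and twice that number, and identify $B$ with a subset of $\mathbb F_R$. Let $y$ be a multiple of $1/R$ in $[y^*-\gamma^2,y^*]$.

Use the construction of Theorem 4.4 with $h=1$ and $Y=y$, but with one change. Draw a uniform polynomial $H$ of degree less than $d$ over $\mathbb F_R$, and declare $b$ live when $H(b)\in\{0,\dots,yR-1\}$. Each label is live with probability $y$, and any $d$ labels are independent. The number of trees is now polynomial in $1/\gamma$ and the size of the game, label sets included.

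If the game has value 1, then as before $k=|U|$ changes win a fraction at least $y$ of these trees.

Otherwise, let $|S|\le\lambda k$ and put $\varphi(u)=\min\{1,y|L_u|\}$. Suppose the sets $B_{i1}$ are pairwise disjoint. Take a union bound over the choices of one label from each $B_{i1}$ with $y|B_{i1}|\le1$. It shows that all $d$ sets contain a live label with probability at most $\prod_i\varphi(u_{i1})$. By mixing and Lemma 4.3, the fraction of trees won is at most
$$(\mathbb E\varphi)^d+d\eta+(d\lambda+d^2)\eta^{1/3}\le(\lambda y)^d+O(\gamma^2)\le y-(1+\varepsilon/2)\gamma.$$

Replicate these trees and add trees that always vote $+1$, so that the former make up a fraction $s=(1-\gamma)/(2(1-y))$ of the forest. Since $\gamma<y=O(\gamma)$, we have $1/2<s<1$, and so $F(\mathbf x)=-1$. In the 'yes' case, the vote reaches $1-s+sy=\beta$. In the 'no' case it is at most
$$\beta-s(1+\varepsilon/2)\gamma<\beta-\gamma/2=\tfrac12.$$

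The construction takes time $\gamma^{-O(\nu^9)}=2^{O(\nu^{c(1-\delta)+9})}$, which is less than $N$. Pad the instance to length $N$ with unused features. An algorithm with ratio $\lambda$ would then decide 3-colorability in quasi-polynomial time. ∎

### 6.2 Arbitrary rule ensembles

Now let the rules be arbitrary, with total weight 1. Call $S$ a $\gamma$-reversal if $\Delta(\mathbf x^S)\ge\gamma$, which is the normalization of Bonates and Morais Neto. Standard arguments locate the margin at which a finite ratio becomes possible.

**Proposition 6.3** *(a) For rational $\gamma\in(1/2,1)$, ratio $1/\gamma$ is achieved in polynomial time. (b) For fixed $\gamma<1/2$, suppose a polynomial-time algorithm finds some reversal whenever a $\gamma$-reversal exists. Then VERTEX COVER can be approximated within a constant below 2.*

The conclusion of (b) implies P = NP under the Unique Games Conjecture (Khot and Regev 2008), and unconditionally according to the preprint (OpenAI 2026).

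**Proof** (a) Try each $k$. Maximize $\sum_r w(r)y_r$ over the positive rules, with variables in $[0,1]$ and $\sum_iz_i\le k$. Require $y_r\le z_i$ if $r$ needs feature $i$ switched, and $y_r\le1-z_i$ if it needs that feature unchanged. For $k=\mathrm{opt}_\gamma$ the optimum is at least $\gamma$.

The set $S=\{i:z_i\ge\gamma\}$ has size at most $k/\gamma$. Since $\gamma>1/2$, it activates every positive rule with $y_r\ge\gamma$. Let $w^-$ be the total negative weight. By Markov's inequality, the inactive positive rules weigh at most $(1-w^--\gamma)/(1-\gamma)$. Hence
$$\Delta(\mathbf x^S)\ge1-2w^--\frac{1-w^--\gamma}{1-\gamma}=w^-\,\frac{2\gamma-1}{1-\gamma}\ge0.$$

(b) By (Nemhauser and Trotter 1975), it suffices to treat $t$-vertex graphs whose vertex covers all have size at least $t/2$. Choose a rational $\eta>0$ with $(1/2-2\eta)/(1+\eta)\ge\gamma$.

Introduce one feature per edge, encoding its orientation, and a feature $X_0$ that is 0 in $\mathbf x$. Each vertex has a positive rule of weight 1, requiring that $X_0=1$ and that all its edges point to it. Add an always active negative rule of weight $\eta t$, and normalize. Active positive rules form an independent set, and every independent set can be activated.

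If the minimum cover has size at least $(1/2+\eta)t$, taking all vertices gives ratio $2/(1+2\eta)$. Otherwise a $\gamma$-reversal exists. The algorithm then yields an independent set of size at least $\eta t$, whose complement gives ratio $2(1-\eta)$. Output the better of the covers obtained. ∎

## 7 Conclusions

For forests of any fixed order and at any fixed margin, rounding a linear program gives the best possible approximation of classification reversal, up to an arbitrarily small loss, unless P = NP. For $d\ge2$, the same holds at almost polynomially small margins unless NP has quasi-polynomial algorithms.

The exact threshold compares the output with $\mathrm{opt}_\gamma$. We have not determined the best ratio against $\mathrm{opt}$ itself, nor what happens at $\lambda=\rho_d(\gamma)$. The depth of our hard trees is a large constant, so shallow forests may admit better ratios. We also do not prove that the ratio $1/\gamma$ in Proposition 6.3 is optimal.

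## References

Artelt, A.; Olsen, M.; and Tierney, K. 2026. On the Hardness of Computing Counterfactual and Semifactual Explanations in XAI. arXiv:2601.09455.

arXiv:2612.14509. 2026. Constant-Factor Hardness for Densest k-Subgraph from a Weighted Cut Gap.

Barman, S.; Fawzi, O.; and Fermé, P. 2020. Tight Approximation Guarantees for Concave Coverage Problems. arXiv:2010.00970.

Bassan, S.; Amir, G.; Zehavi, M.; and Katz, G. 2025. What Makes an Ensemble (Un) Interpretable? In *ICML*.

Bassan, S.; Huang, X.; and Katz, G. 2026. Unifying Formal Explanations: A Complexity-Theoretic Perspective. arXiv:2602.18160.

Ben-Sasson, E., and Sudan, M. 2008. Short PCPs with Polylog Query Complexity. *SIAM Journal on Computing* 38(2).

Bonates, T. O., and Morais Neto, J. W. V. Reversing the Classification of Weighted Rule Ensembles.

Feige, U. 1998. A Threshold of ln n for Approximating Set Cover. *Journal of the ACM* 45(4).

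Feige, U., and Kilian, J. 2000. Two-Prover Protocols—Low Error at Affordable Rates. *SIAM Journal on Computing* 30(1).

Ghoshal, S., and Lee, E. 2022. A Characterization of Approximability for Biased CSPs. In *STOC*.

Harris, T. E. 1960. A Lower Bound for the Critical Probability in a Certain Percolation Process. *Proceedings of the Cambridge Philosophical Society* 56.

Harsha, P.; Kumar, M.; Saptharishi, R.; and Sudan, M. 2024. An Improved Line-Point Low-Degree Test. In *FOCS*. arXiv:2311.12752.

Kantchelian, A.; Tygar, J. D.; and Joseph, A. D. 2016. Evasion and Hardening of Tree Ensemble Classifiers. In *ICML*.

Khot, S. 2006. Ruling Out PTAS for Graph Min-Bisection, Dense k-Subgraph, and Bipartite Clique. *SIAM Journal on Computing* 36(4).

Khot, S., and Regev, O. 2008. Vertex Cover Might Be Hard to Approximate to Within 2−ε. *Journal of Computer and System Sciences* 74(3).

Manurangsi, P. 2017. Almost-Polynomial Ratio ETH-Hardness of Approximating Densest k-Subgraph. In *STOC*.

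Marques-Silva, J.; Gerspacher, T.; Cooper, M.; Ignatiev, A.; and Narodytska, N. 2021. Explanations for Monotonic Classifiers. arXiv:2106.00154.

MIT Hardness Group et al. 2026. ETH is Dead, Long Live SH. arXiv:2611.02650.

Nemhauser, G. L., and Trotter, L. E. 1975. Vertex Packings: Structural Properties and Algorithms. *Mathematical Programming* 8.

OpenAI. 2026. The Factor-Two Hardness Threshold for Vertex Cover. Preprint, github.com/openai/math.

Ordyniak, S.; Paesani, G.; Rychlicki, M.; and Szeider, S. 2024. Explaining Decisions in ML Models: A Parameterized Complexity Analysis. arXiv:2407.15780.

Raghavan, P., and Thompson, C. D. 1987. Randomized Rounding: A Technique for Provably Good Algorithms and Algorithmic Proofs. *Combinatorica* 7(4).

Raghavendra, P., and Steurer, D. 2010. Graph Expansion and the Unique Games Conjecture. In *STOC*.

Raz, R. 1998. A Parallel Repetition Theorem. *SIAM Journal on Computing* 27(3).

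Shi, Y.; Ran, Y.; Zhang, Z.; Willson, J.; Tong, G.; and Du, D.-Z. 2018. Approximation Algorithm for the Partial Set Multi-Cover Problem. arXiv:1811.08185.
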